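# PAC-Bayesian Gradient Bounds by One Integration by Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *PAC-Bayesian Neural Network Bounds* bounds the generalization gap of a smooth, unbounded loss by its input gradients, assuming that the input is Gaussian given the label. However, its main theorem is false as stated, so it cannot be proved at its printed strength. In this paper, we give an elementary, self-contained proof of a corrected theorem for the same losses and data distributions. The proof rests on the inequality $\log s\le s-1$, one integration by parts and a completed square, and it invokes no log-Sobolev inequality. For label-balanced losses, it yields the printed bound on exactly the range of parameters where that bound is valid.

## 1 Introduction

Neural classifiers are usually trained with the negative log-likelihood (NLL), to which generalization bounds for bounded losses do not apply. Theorem 2 of *PAC-Bayesian Neural Network Bounds*, cited below as [PBNN], proposes to replace the range of the loss with its gradient with respect to the input.

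That theorem has three defects. It ignores the randomness of the labels, it ignores the covariance of the input, and it integrates over the wrong interval. A logistic classifier with a single parameter already violates it.

In this work we prove a corrected statement. Its complexity term has two parts: the first measures the input gradients on the scale of the data, and the second measures how the loss differs between labels. The idea of the proof is to write the exponentially tilted input density in terms of its one-dimensional conditional distribution functions. Taking logarithms produces both parts at once.

We then recover the printed bound where it holds, and repair its application to logistic regression.

## 2 Related Work

The argument in [PBNN] combines the PAC-Bayesian bound of Alquier et al. (2016), the Herbst argument (see Ledoux, 2001) and the log-Sobolev inequality of Gross (1975). Adi et al. (2020) correct the interval of integration, but their statement still omits the labels and the covariance.

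Gat et al. (2022) is the closest work. Their Lemma 3.3 is a correct version for diagonal covariances and label-balanced losses. It follows from a Herbst identity, an entropy decomposition over labels and Gross's inequality. Our label term already appears in their decomposition, where balance makes it vanish, and our theorem could also be deduced from those ingredients. In contrast to their derivation, ours uses no functional inequality as an input. Casado et al. (2024) give related gradient bounds under an assumed bound on the cumulant generating function.

The ideas in our proof come from mass transport. The coordinates we use are those of Rosenblatt (1952) and Knothe (1957). Talagrand (1996) combined one-dimensional transport with $\log s\le s-1$. Our central calculation is the one by which Cordero-Erausquin (2002) proved Gross's inequality, with an explicit triangular map in place of Brenier's map. Bogachev et al. (2005) also use triangular maps for log-Sobolev inequalities. Differentiating the normalized logarithm of the moment generating function is Herbst's idea. We claim none of these devices as new.

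## 3 Background

Let $S$ consist of $m$ independent samples from a distribution $D$, under which $y\sim\pi$ and $x\mid y\sim N(\mu_y,\Sigma_y)$ on $\mathbb R^d$. The label space is arbitrary. The loss $\ell(w,x,y)$ is real-valued, measurable, and continuously differentiable in $x$. Its mean under $D$ is $L_D(w)$, and its average over $S$ is $L_S(w)$.

Fix $\lambda>0$ and put $t=\lambda/m$. Suppressing $w$, define
$$M(\alpha)=\mathbb E_D\,e^{-\alpha\ell},\qquad \mathbb E_\alpha[g]=\frac{\mathbb E_D[g\,e^{-\alpha\ell}]}{M(\alpha)},$$
and let $\pi_\alpha$ be the law of $y$ under $\mathbb E_\alpha$. We assume that $\ell$ is $D$-integrable and $M(t)<\infty$ for each $w$, and that the posterior averages below are defined. For a nonnegative loss, such as the classification NLL, this only asks that each $L_D(w)$ be finite.

Given a prior $p$, call a function $B(w)$ *valid* if, for every $\delta\in(0,1]$, with probability at least $1-\delta$ over $S$, all posteriors $q$ satisfy
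$$\mathbb E_qL_D\le \mathbb E_qL_S+\frac{\log\mathbb E_{w\sim p}e^{\lambda B(w)}+KL(q\|p)+\log(1/\delta)}{\lambda}.\tag{1}$$
In this notation, Theorem 2 of [PBNN] asserts the validity of
$$B_0(w)=2t\int_0^1\mathbb E_\alpha\|\nabla_x\ell\|^2\,d\alpha.\tag{2}$$

## 4 PAC-Bayesian Bounds for Smooth Losses

A correct bound must be unaffected by a change of units for $x$. It must also account for a loss that varies only through $y$. The following theorem meets both requirements.

**Theorem 1.** *In the setting of Section 3, for every $\lambda>0$ and every prior, the function*
$$B(w)=\int_0^{\lambda/m}\left(\frac12\,\mathbb E_\alpha\|\Sigma_y^{1/2}\nabla_x\ell\|^2+\frac{KL(\pi_\alpha\|\pi)}{\alpha^2}\right)d\alpha\tag{3}$$
*is valid.*

The proof has three steps. First we write $x=\mu_y+\Sigma_y^{1/2}z$ and define an explicit vector field $\theta(z)$ for which
$$-\alpha\ell-\log M(\alpha)\le\log\frac{d\pi_\alpha}{d\pi}(y)+\operatorname{div}\theta-z\cdot\theta-\tfrac12\|\theta\|^2.\tag{4}$$
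Next we take expectations. Integrating by parts and completing the square eliminates $\theta$:
$$\mathbb E_\alpha[-\alpha\ell-\log M(\alpha)]\le KL(\pi_\alpha\|\pi)+\frac{\alpha^2}{2}\,\mathbb E_\alpha\|\Sigma_y^{1/2}\nabla_x\ell\|^2.\tag{5}$$
Finally, the left side is $\alpha^2$ times the derivative of $\alpha^{-1}\log M(\alpha)$, so
$$L_D(w)+\frac{\log M(t)}{t}\le B(w).\tag{6}$$
The usual change of measure turns this into Eq. (1). Section 8.1 in the Appendix gives the complete proof.

Following Gat et al. (2022), call the loss *balanced* if, for every $w$ and $0<\alpha<t$, the quantity $\mathbb E_D[e^{-\alpha\ell}\mid y]$ does not depend on $y$. In that case $\pi_\alpha=\pi$, and Eq. (6) gives their lemma for arbitrary covariances. We also obtain the printed bound.

**Corollary 1.** *Suppose that the loss is balanced, $\Sigma_y\preceq\sigma^2I$ and $M(1)<\infty$. If $\sigma^2/4\le\lambda/m\le1$, then $B_0$ is valid.*

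Indeed, these assumptions give $B\le\frac{\sigma^2}{2}\int_0^t\mathbb E_\alpha\|\nabla_x\ell\|^2d\alpha\le B_0$. For identity covariance, the range includes the Bayesian choice $\lambda=m$. Section 6 shows that balance cannot be dropped and that the range cannot be enlarged.

## 5 Application to Logistic Regression

For $k$ classes and $W\in\mathbb R^{k\times d}$, the logistic loss is $\ell(W,x,y)=\log\sum_je^{(Wx)_j}-(Wx)_y$. This loss is generally not balanced, but a second-moment condition controls the contribution of the labels.

**Corollary 2.** *Suppose that $\mathbb E_D[xx^\top\mid y]\preceq s^2I$ for every $y$. Let $p=N(0,\sigma_p^2I)$ with $\sigma_p^2\le m/(8s^2\lambda^2)$. With probability at least $1-\delta$, all posteriors satisfy*
$$\mathbb E_qL_D\le\mathbb E_qL_S+\frac{\frac{kd}{2}\log2+KL(q\|p)+\log(1/\delta)}{\lambda}.$$

For $s^2=2$ this implies the conclusion of Corollary 1 of [PBNN], with the same restriction on the prior. The proof applies Eq. (6) within each class and Hoeffding's lemma across classes. It appears in Section 8.2.

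## 6 Counterexamples

In this section we show that the failure of [PBNN, Theorem 2] lies in its statement, and not only in its proof.

**Effect of the labels.** Eq. (6) of [PBNN] applies a Gaussian inequality to the joint law of $(x,y)$, although only the conditional law of $x$ is Gaussian.

**Proposition 1.** *For every odd $m$, there is a problem with $\Sigma_y=1$, a smooth NLL loss and $\lambda=m$ for which $B_0$ is not valid.*

*Proof.* Let $y$ be uniform on $\{-1,1\}$, and let $x\sim N(0,1)$ be independent of $y$. Take
$$\ell(w,x,y)=\log(1+e^{-yw})=\log(2\cosh(w/2))-yw/2,$$
and let $p=q$ be uniform on $[2,4]$. Then $B_0=0$ and $\mathbb E_q[L_D-L_S]=\frac{3}{2m}\sum_iy_i$. For $\delta=1/4$, Eq. (1) asserts that $\frac32\sum_iy_i\le\log4$ with probability at least $3/4$. But $\log4<3/2$, and $\sum_iy_i\ge1$ with probability $1/2$. ∎

**Effect of $\lambda$ and the covariance.** The proof in [PBNN] also omits $\Sigma_y$, and it rescales an integral from $[0,t]$ to $[0,1]$ without rescaling the argument of the integrand. These errors matter even when only one label occurs, in which case balance is automatic.

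**Proposition 2.** *Fix $m$ and $\lambda,\sigma>0$ with $\lambda/m>1$ or $\lambda/m<\sigma^2/4$. There is a problem with a constant label, $x\sim N(0,\sigma^2)$ and a smooth NLL loss for which $B_0$ is not valid.*

The examples are given in Section 8.3. They play no role in the proof of Theorem 1.

## 7 Discussion and Future Work

We proved a corrected version of the main theorem of [PBNN], since the printed version is false. The simplification concerns the complete argument: it needs no tensorization, central limit theorem, semigroup, theory of optimal maps or approximation of the loss. It is not a new method for proving Gross's inequality, and a reader who takes that inequality for granted will find the derivation of Gat et al. (2022) at least as short. Both terms in Eq. (3) depend on $D$, and we leave their estimation from data to future work.

## References

[PBNN] *PAC-Bayesian Neural Network Bounds.* Manuscript.

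Y. Adi, Y. Nemcovsky, A. Schwing and T. Hazan. On the generalization of Bayesian deep nets for multi-class classification. arXiv:2002.09866, 2020.

P. Alquier, J. Ridgway and N. Chopin. On the properties of variational approximations of Gibbs posteriors. *JMLR* 17, 2016.

V. I. Bogachev, A. V. Kolesnikov and K. V. Medvedev. Triangular transformations of measures. *Sbornik: Mathematics* 196, 2005.

I. Casado, L. A. Ortega, A. Pérez and A. R. Masegosa. PAC-Bayes-Chernoff bounds for unbounded losses. *NeurIPS*, 2024.

D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161, 2002.

I. Gat, Y. Adi, A. Schwing and T. Hazan. On the importance of gradient norm in PAC-Bayesian bounds. *NeurIPS*, 2022.

L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

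H. Knothe. Contributions to the theory of convex bodies. *Michigan Math. J.* 4, 1957.

M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.* 23, 1952.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.

## 8 Appendix

Throughout, $\varphi$ and $\Phi$ denote the standard normal density and distribution function.

### 8.1 PAC-Bayesian Bounds for Smooth Losses - Proof

*Proof.* **Step 1: the pointwise inequality.** Fix $w$, $\alpha\in(0,t)$ and a label $y$ with $\mathbb E_D[e^{-t\ell}\mid y]<\infty$, which holds for almost every $y$. Put
$$f(z)=\ell(w,\mu_y+\Sigma_y^{1/2}z,y),\qquad \rho(z)=\frac{e^{-\alpha f(z)}\prod_i\varphi(z_i)}{\mathbb E_D[e^{-\alpha\ell}\mid y]}.$$
Thus $\rho$ is the density of $z$ given $y$ under $\mathbb E_\alpha$. Its denominator equals $M(\alpha)\frac{d\pi_\alpha}{d\pi}(y)$.

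Factor $\rho$ into its conditional densities $\rho_i(z_i\mid z_{<i})$, and define $\theta_i$ by
$$\Phi(z_i+\theta_i(z))=\int_{-\infty}^{z_i}\rho_i(u\mid z_{<i})\,du.\tag{7}$$
For almost every $z_{<i}$, the right side lies in $(0,1)$ and is absolutely continuous in $z_i$. Hence $\theta_i$ is locally absolutely continuous in $z_i$. Differentiating Eq. (7) and multiplying over $i$ gives, almost everywhere,
$$\rho(z)=\prod_i\varphi(z_i+\theta_i)\,(1+\partial_i\theta_i),\qquad 1+\partial_i\theta_i>0.$$
Equating the logarithms of the two expressions for $\rho$ yields
$$-\alpha f-\log M(\alpha)=\log\frac{d\pi_\alpha}{d\pi}(y)+\sum_i\log(1+\partial_i\theta_i)-z\cdot\theta-\tfrac12\|\theta\|^2.$$
Eq. (4) follows from $\log s\le s-1$.

**Step 2: integration by parts.** We may assume that the right side of Eq. (5) is finite. Since $\nabla f=\Sigma_y^{1/2}\nabla_x\ell$, we then have $\mathbb E_\rho\|\nabla f\|^2<\infty$ for almost every $y$. Using $\nabla\rho=-(z+\alpha\nabla f)\rho$, we get
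$$\mathbb E_\rho\big[\operatorname{div}\theta-z\cdot\theta-\tfrac12\|\theta\|^2\big]
=\mathbb E_\rho\big[\alpha\,\theta\cdot\nabla f-\tfrac12\|\theta\|^2\big]
\le\frac{\alpha^2}{2}\,\mathbb E_\rho\|\nabla f\|^2.\tag{8}$$
Inserting this in Eq. (4) and averaging over $y\sim\pi_\alpha$ proves Eq. (5).

We check that this integration by parts has no boundary terms. Under $\rho$, the right side of Eq. (7) is uniform on $(0,1)$, so $z_i+\theta_i$ is standard normal. Also $z_i\in L^2(\rho)$, by Hölder's inequality with exponent $t/\alpha$. Hence $\theta_i\in L^2(\rho)$, and $\theta_i\rho$ and $\theta_i\partial_i\rho$ are integrable by Cauchy–Schwarz. On almost every line in direction $i$, the function $\theta_i\rho$ therefore tends to zero along some sequence at each end. Its derivative is
$$(1+\partial_i\theta_i)\rho+(\theta_i\partial_i\rho-\rho),$$
a nonnegative function plus an integrable one. Integrate between the two sequences, using monotone and dominated convergence, and then over the lines. This gives $\int\rho\,\partial_i\theta_i=-\int\theta_i\,\partial_i\rho$, as required.

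**Step 3: the generalization bound.** The function $K(\alpha)=\alpha^{-1}\log M(\alpha)$ is smooth on $(0,t)$ and continuous at $t$, and
$$\alpha^2K'(\alpha)=\mathbb E_\alpha[-\alpha\ell-\log M(\alpha)],\qquad K(0+)=-L_D(w).$$
The limit follows by dominated convergence, because $(e^{-\alpha\ell}-1)/\alpha$ lies between $-\ell$ and $(e^{-t\ell}-1)/t$. Dividing Eq. (5) by $\alpha^2$ and integrating proves Eq. (6).

Let $Z=\mathbb E_p\,e^{\lambda(L_D-L_S)}$. Independence and Eq. (6) give
$$\mathbb E_SZ=\mathbb E_p\big[e^{\lambda L_D}M(t)^m\big]\le\mathbb E_pe^{\lambda B}.$$
We may assume that the last quantity is finite. By Markov's inequality, $Z\le\delta^{-1}\mathbb E_pe^{\lambda B}$ with probability at least $1-\delta$.

On that event, take any $q$ with $KL(q\|p)<\infty$. Apply $\log s\le s-1$ to $s=e^{\lambda(L_D-L_S)}p/(qZ)$ to obtain
$$\lambda L_D\le\lambda L_S+\log Z+\log(q/p)+s-1.$$
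Since $\mathbb E_qs\le1$, averaging over $q$ proves Eq. (1). ∎

**Remarks.** If the loss is affine in $x$ for each label, then $\theta=\alpha\nabla f$ is constant in $z$, and Eqs. (4)–(6) are equalities. Thus neither coefficient in Eq. (3) can be reduced in Eq. (6). Also, smoothness was used only for the chain rule and for absolute continuity along lines. When the covariances are invertible, the same proof therefore covers locally Lipschitz losses, including the NLL of ReLU networks.

### 8.2 Application to Logistic Regression - Proof

*Proof.* Put $a=\sqrt2\,s\|W\|_F$ and $L_y=\mathbb E_D[\ell\mid y]$. As a function of $Wx$, the loss equals $\log k$ at zero. Its gradient is a difference of two probability vectors, so it is $\sqrt2$-Lipschitz. Since $\Sigma_y\preceq\mathbb E_D[xx^\top\mid y]\preceq s^2I$, it follows that
$$\|\Sigma_y^{1/2}\nabla_x\ell\|\le a,\qquad |L_y-\log k|\le\sqrt2\,\mathbb E_D[\|Wx\|\mid y]\le a.$$
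Apply Eq. (6) to a single class, for which the label term vanishes:
$$\mathbb E_D[e^{-t\ell}\mid y]\le e^{-tL_y+t^2a^2/2}.$$
Hoeffding's lemma (1963) states that $\mathbb Ee^{t(U-\mathbb EU)}\le e^{t^2a^2/2}$ whenever $U$ takes values in an interval of length $2a$. With $U=-L_y$, it gives $L_D+t^{-1}\log M(t)\le ta^2$. By Step 3 above, $ta^2$ is valid. Finally,
$$\mathbb E_pe^{\lambda ta^2}=\mathbb E_pe^{2s^2\lambda^2\|W\|_F^2/m}=\left(1-\frac{4s^2\lambda^2\sigma_p^2}{m}\right)^{-kd/2}\le2^{kd/2}.\qquad∎$$

### 8.3 Counterexamples - Proof

*Proof of Proposition 2.* Put $z=x/\sigma$, let the label always be $1$, and take $q=p$. Every positive smooth function $\ell(z)$ is the NLL of the binary model that gives label $1$ probability $e^{-\ell(z)}$, regardless of $w$. It suffices to find such an $\ell$ and an event of probability $2\delta>0$ on which
$$L_D-L_S>B_0+\lambda^{-1}\log(1/\delta).\tag{9}$$

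**The case $t>1$.** Fix $c\in(1/t,1)$ and a smooth $\eta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $a=cr^2/2$ and $\ell=1+a\,\eta(z+r)$. For $\alpha\le1$ we have $e^{-\alpha\ell}/M(\alpha)\le e^a$. Hence, as $r\to\infty$,
$$B_0\le2t\sigma^{-2}\|\eta'\|_\infty^2\,a^2e^a\,\Phi(1-r)\longrightarrow0.$$
The event that all samples have $z\le-r$ has probability $2\delta=\Phi(-r)^m$. On it, $L_D-L_S=(c+o(1))r^2/2$, whereas $\lambda^{-1}\log(1/\delta)=(1/t+o(1))r^2/2$. So Eq. (9) holds for large $r$.

**The case $t<\sigma^2/4$.** Let $h(z)=\log(1+e^{z+r})$. Then $\mathbb Eh\ge r$, $\inf h=0$ and $0\le h''\le h'\le1$. Write $\|\cdot\|_\beta$ for the $L^2$ norm under the probability density proportional to $e^{-\beta h}\varphi$. We first show that
$$\int_0^\infty\|h'\|_\beta^2\,d\beta\le(2+o(1))\,r\qquad(r\to\infty).\tag{10}$$
The interval $[0,r]$ contributes at most $r$. For $\beta\ge r$, put $b=r+\log\beta$ and $v=\beta\|h'\|_\beta$. Since $\beta h\le1$ on $z\le-b$, we have $\int e^{-\beta h}\varphi\ge\Phi(-b)/e$. Consequently, for large $r$,
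$$\|z\|_\beta^2\le(b+1)^2+\frac{e}{\Phi(-b)}\int_{|z|>b+1}z^2\varphi(z)\,dz\le(b+2)^2.$$
Integration by parts shows that $\|z+\beta h'\|_\beta^2$ equals the mean of $1+\beta h''$ under the same density, which is at most $1+v$. The triangle inequality now gives $v\le b+2+\sqrt{1+v}$. Hence $v\le(1+o(1))b$, uniformly in $\beta\ge r$. Since
$$\int_r^\infty\frac{(r+\log\beta)^2}{\beta^2}\,d\beta=(1+o(1))\,r,$$
Eq. (10) follows.

Take $\ell=Rh$ and fix $c\in(4t/\sigma^2,1)$. By Eq. (10), we can fix $r$ so that, for every $R>0$,
$$B_0=2t\sigma^{-2}R\int_0^R\|h'\|_\beta^2\,d\beta\le crR.$$
The event that all samples have $h<(1-c)r/2$ has a probability $2\delta>0$ that does not depend on $R$. On it, $L_D-L_S\ge(1+c)rR/2$. So Eq. (9) holds for large $R$. ∎
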